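# Ordering Causal Additive Models under Arbitrary Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the likelihood score of a Causal Additive Model (CAM) can be minimized over orderings in polynomial time when nothing is assumed about the distribution of the data. The benchmark is the smallest Kullback-Leibler divergence to a CAM of bounded degree with bounded Lipschitz mechanisms. For mechanisms that are constant beyond a fixed range, we attain this benchmark up to a factor $O(\log p\log\log p)$ and an arbitrarily small additive error. More precisely, the problem is equivalent to approximating the minimum feedback arc set, so that no constant factor is possible under standard complexity assumptions. For general bounded Lipschitz mechanisms, the factor is an arbitrarily small power of $p$. The results need no identifiability, faithfulness, equal variances or weak dependence. They rest on edge weights whose total squared error is controlled by the misspecification.

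## 1 Introduction

Methods for causal discovery from observational data obtain their conclusions from a model. A widely used one is the CAM of Bühlmann et al. (2014), in which each variable is a sum of univariate functions of its parents plus Gaussian noise. Its causal order is estimated by minimizing a likelihood score over the $p!$ orderings. In applications this search is out of reach, and the model holds only approximately.

Kertel and Klein (2024) touch on both difficulties. They prove that the score is consistent when computed by early-stopped boosting, and that each single regression remains well behaved under misspecification. Their simulations suggest that the estimated ordering also tolerates non-additive equations. Their consistency theorem, however, needs an exact CAM and an exhaustive search, and their greedy algorithm for large $p$ has no guarantee. This leaves open whether any efficient method finds a good ordering whenever some sparse CAM fits the data well.

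Existing polynomial-time guarantees assume a correct model together with a separation condition. Gao et al. (2020) restrict the residual variances, and Zhu et al. (2023) analyse the method of Rolland et al. (2022) under a lower bound on the curvature of every edge. The greedy search of Bühlmann et al. (2014) can fail even for a correct model (Gao et al., 2020). The mixed-integer program of Zhang et al. (2025) certifies optimality but has no polynomial running time bound.

On trees, the likelihood can be maximized exactly (Chow and Liu, 1968; Jakobsen et al., 2022). Beyond trees, approximation algorithms control the negative log-likelihood itself (Dasgupta, 1999) or its gain over the empty graph (Karger and Srebro, 2001; Ziegler, 2008). Both criteria permit a loss of order $p$ for a correct model. Abbeel et al. (2006) bound the effect of misspecification for undirected models, where acyclicity plays no role. We know of no earlier efficient method for CAMs beyond trees whose loss is bounded by a multiple of the misspecification.

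We prove the following.

- For every distribution, an ordering with nearly the divergence of the best bounded-degree CAM can be found in polynomial time (Theorem 1).
- If the model is correct, the score can be minimized to any inverse-polynomial accuracy without a separation condition (Corollary 1).
- For saturating mechanisms, the number of wrongly estimated edges is at most proportional to the misspecification (Corollary 2).
- The factor for saturating mechanisms cannot be improved without improving the approximation of the minimum feedback arc set (Theorem 4).

Section 2 introduces the score and a reduced form of the model. Section 3 collects tools. Section 4 contains the method and the results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Causal Discovery

A CAM with Directed Acyclic Graph (DAG) $G$ is the law of
$$X_k=\sum_{j\in\mathrm{pa}(k)}f_{kj}(X_j)+\sigma_kZ_k,\qquad k=1,\dots,p,\tag{1}$$
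where the $Z_k$ are independent and standard normal. We do not require the $f_{kj}$ to be non-linear.

### 2.1 The Score under Misspecification

Let $P$ be the law of the data, and let $\varpi_\pi(k)=\{j:\pi(j)<\pi(k)\}$ for an ordering $\pi$. The population score, with an intercept in each regression, is
$$S(\pi)=\sum_{k}\log\inf_{c,\,g_j}\mathbb E_P\Big(X_k-c-\sum_{j\in\varpi_\pi(k)}g_j(X_j)\Big)^2 .$$
Let $\mathcal C(\pi)$ be the set of all CAMs with topological ordering $\pi$, with intercepts and arbitrary measurable mechanisms. We measure an ordering by
$$\Delta_P(\pi)=\inf_{Q\in\mathcal C(\pi)}\mathrm{KL}(P\|Q).$$
If $P$ has finite second moments and finite entropy, then $2\Delta_P(\pi)-S(\pi)$ does not depend on $\pi$. If such a $P$ is a CAM with ordering $\pi^0$, then $2\Delta_P(\pi)=S(\pi)-S(\pi^0)$.

### 2.2 A Reduced Form

A nearly linear edge can be reversed at almost no cost, so the mechanisms themselves cannot be estimated stably. We replace them by quantities that can.

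Let $Q$ be a CAM with Lipschitz mechanisms and density $q$. Define $T^j:\mathbb R\to\mathbb R^p$ by $T^j_j(x)=x/\sigma_j$ and $T^j_k(x)=-f_{kj}(x)/\sigma_k$ for the children $k$ of $j$, with all other entries zero. Then $T(x)=\sum_jT^j(x_j)$ is the noise vector, and
$$-\log q(x)=\text{const}+\tfrac12\sum_i|T^i(x_i)|^2+\sum_{i<j}h_{ij}(x_i,x_j),\qquad h_{ij}(y,x)=\langle T^i(y),T^j(x)\rangle .\tag{2}$$
The function $h_{ij}$ vanishes unless $j$ lies in the Markov blanket $M_i$ of $i$. We write $q_i(\cdot\mid x)$ for the conditional density of $X_i$ given all other variables.

A *slope* is a linear functional on continuous functions that maps $1$ to $0$ and the identity to $1$. Given slopes $\mathcal D_1,\dots,\mathcal D_p$, let $L$ be the matrix with columns $L_j=\mathcal D_jT^j$. It is triangular in the causal order, with diagonal entries $1/\sigma_j$. Put
$$\Omega=L^\top L,\qquad H_{ij}(x)=\langle L_i,T^j(x)\rangle,\qquad W^j(x)=L^{-1}\big(L_jx-T^j(x)\big),$$
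and write $W_{kj}$ for the $k$-th entry of $W^j$. Note that $H_{ij}(x)=\mathcal D_ih_{ij}(\cdot,x)$ and $\Omega_{ij}=\mathcal D_jH_{ij}$.

The function $W_{kj}$ is the non-linear effect of $X_j$, propagated to $X_k$ through the linear parts of the mechanisms. Rothenhäusler et al. (2018) use an infinitesimal quantity of this kind to describe the exactly valid orderings of partially linear models.

**Proposition 1.** *For any choice of slopes the following holds.*

1. *$W_{kj}=0$ unless $j$ is a proper ancestor of $k$. If $\Omega_{-j}$ denotes $\Omega$ without row and column $j$, then*
$$(W_{kj}(x))_{k\ne j}=\Omega_{-j}^{-1}\,(\Gamma_{ij}(x))_{i\ne j},\qquad \Gamma_{ij}(x)=\Omega_{ij}x-H_{ij}(x).\tag{3}$$
2. *For every $P$, every ordering $\pi$ and all constants $c_{kj}$,*
$$\Delta_P(\pi)\le 2\,\mathrm{KL}(P\|Q)+\|L\|_{\rm op}^2\sum_k\mathbb E_P\Big(\sum_{j:\,\pi(j)>\pi(k)}\big(W_{kj}(X_j)-c_{kj}\big)\Big)^2 .$$

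**Sketch of the proof.** Under $Q$, the vector $X-\sum_jW^j(X_j)$ is Gaussian. Deleting the terms that point backwards in $\pi$ and refactorizing this Gaussian law gives a member of $\mathcal C(\pi)$. The cost of the deletion is bounded by a martingale argument. Appendix A gives the details.

## 3 Background and Preliminaries

### 3.1 Feedback Arc Sets

For weights $w_{kj}\ge0$ on the arcs $j\to k$, let
$$\mathrm{back}_w(\pi)=\sum_{\pi(j)>\pi(k)}w_{kj}.$$
Minimizing $\mathrm{back}_w$ is the minimum feedback arc set (FAS) problem. Let $\alpha(p)\ge1$ be the approximation ratio of any polynomial-time algorithm for it. By Seymour (1995) and Even et al. (1998), one can take $\alpha(p)=O(\log p\log\log p)$.

Under the Unique Games Conjecture, every constant ratio is NP-hard to attain (Guruswami et al., 2011). A recent preprint (OpenAI, 2026) states this without the conjecture for the equivalent vertex version.

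### 3.2 Information Inequalities

For probability measures $\mu,\mu'$, the Donsker-Varadhan inequality states
$$\mathbb E_\mu g\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^g .\tag{4}$$
In particular, $|\mathbb E_\mu g|\le s\sqrt{2\mathrm{KL}(\mu\|\mu')}$ if $g$ is centered and $s^2$-sub-Gaussian under $\mu'$.

The squared Hellinger distance $\mathrm{Hel}^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is at most the Kullback-Leibler divergence in either direction. Since $d\mu\le2\,d\mu'+2(\sqrt{d\mu}-\sqrt{d\mu'})^2$, every $F\ge0$ satisfies
$$\mathbb E_\mu F\le2\,\mathbb E_{\mu'}F+2\|F\|_\infty\mathrm{Hel}^2(\mu,\mu').\tag{5}$$

The next lemma distributes the misspecification over the nodes. Its proof uses the coding sets of Besag (1974).

**Lemma 1.** *Let $K=\mathrm{KL}(P\|Q)$, and let $U_i\supseteq M_i$ be sets with $i\notin U_i$ and $|U_i|\le n$. Put*
$$\delta_i=\mathbb E_P\,\mathrm{KL}\big(P_{i\mid\mathrm{pa}(i)}\,\|\,Q_{i\mid\mathrm{pa}(i)}\big),\qquad\kappa_i=\mathbb E_P\,\mathrm{KL}\big(P_{i\mid U_i}\,\|\,q_i\big).$$
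*Then $\sum_i\delta_i\le K$ and $\sum_i\kappa_i\le(2n+1)K$.*

*Proof.* The first bound follows from the chain rule along a causal order and convexity.

For the second, join $i$ and $j$ whenever $j\in U_i$. Every subgraph has average degree at most $2n$, so the graph can be colored with $2n+1$ colors. Let $J$ be a color class. Under $Q$ and given $X_{J^c}$, the variables in $J$ are independent with densities $q_i$. The chain rule, superadditivity against a product measure, and convexity give
$$K\ge\mathbb E_P\mathrm{KL}\Big(P_{J\mid J^c}\Big\|\prod_{i\in J}q_i\Big)\ge\sum_{i\in J}\mathbb E_P\mathrm{KL}(P_{i\mid J^c}\|q_i)\ge\sum_{i\in J}\kappa_i .$$
Now sum over the colors. ∎

## 4 Ordering under Misspecification

### 4.1 Assumptions

We observe $N$ independent draws from an arbitrary distribution $P$ on $\mathbb R^p$, with empirical measure $P_N$. The following assumption concerns only the models with which we compete. Fix integers $d\ge3$ and $B\ge1$, and a number $\gamma\in(0,1]$.

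**Assumption 1.** In (1), each node has at most $d$ parents and children in total. Each $f_{kj}$ is bounded by $B$ and $B$-Lipschitz, and $1/B\le\sigma_k\le B$.

Let $\mathcal Q$ be the class of these CAMs. For suitable $B$, it allows all mechanisms in a given ball of the Gaussian reproducing kernel Hilbert space used by Kertel and Klein (2024). Let $\mathcal Q^{\rm sat}\subset\mathcal Q$ consist of the models with *saturating* mechanisms, which are constant on $(-\infty,-B]$ and on $[B,\infty)$. Define
$$\mathrm{OPT}=\inf_{Q\in\mathcal Q}\mathrm{KL}(P\|Q),\qquad\mathrm{OPT}^{\rm sat}=\inf_{Q\in\mathcal Q^{\rm sat}}\mathrm{KL}(P\|Q).$$
Constants $c,C>0$ depend only on $d,B,\gamma$ and may change from line to line.

### 4.2 The Estimator

Let $\epsilon\le1/2$ be an accuracy parameter, and put
$$\eta=\epsilon^2,\quad D=d^2,\quad b=(d+1)B^2,\quad\lambda=(2D)^{-1-1/\gamma},\quad\tau=4dB^5/\lambda .$$
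For $Q\in\mathcal Q$ we have $|M_i|\le D$. Moreover, $T^j$ is $b$-Lipschitz and $|T^j(x)|\le b(1+|x|)$.

Let $\chi_0$ and $\chi_1$ be the tent functions of height one on $[B,B+2]$ and $[B+\tau+2,B+\tau+4]$. Choose constants $c_0>0$, $\rho_0\ge B+\tau+4$ and $C_0$ such that $\bar\rho=C_0\sqrt{\log(1/\eta)}\ge\rho_0$ and
$$\mathbb E\chi_0(Y),\,\mathbb E\chi_1(Y)\ge2c_0,\qquad\Pr(|Y|>\rho_0)\le\tfrac1{32D},\qquad\mathbb E\big[e^{Y^2/(8B^2)}1_{|Y|>\bar\rho}\big]\le\eta\tag{6}$$
for every normal $Y$ with mean in $[-dB,dB]$ and standard deviation in $[1/B,B]$.

The estimator has a *general version*, with $\rho=\bar\rho$, and a *saturating version*, with $\rho=\rho_0$. Let $I=[-\rho,\rho]$, and let $\bar x$ denote $x$ clipped to $[-\bar\rho,\bar\rho]$. We use the seminorms
$$\|g\|_j^2=\min_cP_N\big[(g(X_j)-c)^21_I(X_j)\big].$$

**Step 1: Slopes.** Call $i$ *regular* if $P_N\chi_0(X_i)\ge c_0$, $P_N\chi_1(X_i)\ge c_0$ and $P_N(X_i\notin I)\le1/(16D)$. For regular $i$, let $\psi_i$ be the multiple of
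$$\frac{\chi_1}{P_N\chi_1(X_i)}-\frac{\chi_0}{P_N\chi_0(X_i)}$$
with $P_N[X_i\psi_i(X_i)]=1$, and set $\mathcal D_ig=P_N[g(X_i)\psi_i(X_i)]$. For all other $i$, set $\mathcal D_ig=(g(B+\tau)-g(B))/\tau$.

**Step 2: Local fits.** For regular $i$, consider all sets $J$ of at most $D$ other regular nodes and all functions
$$u(y,x)=g_0(y)+\sum_{j\in J}(1+|\bar x_j|)\,g_j(y,\bar x_j),\qquad y\in I,$$
where each $g$ is bounded by $4b^2\rho^2$ and is $4b^2\rho$-Lipschitz in each argument. Let $r_u(\cdot\mid x)$ be the density on $I$ proportional to $e^{-u(\cdot,x)}$, and let
$$\ell_u(x)=-1_I(x_i)\log r_u(x_i\mid x).$$
Find $(\widehat J_i,\widehat u_i)$ that minimizes $P_N\ell_u$ to within $\eta$. Let $\widehat h_{ij}$ be the summand of $\widehat u_i$ for $j\in\widehat J_i$, and let $\widehat h_{ij}=0$ otherwise. If $i$ is not regular, set $\widehat J_i=\emptyset$.

**Step 3: Agreement.** Put $\widehat H_{ij}(x)=\mathcal D_i\widehat h_{ij}(\cdot,x)$ if both $j\in\widehat J_i$ and $i\in\widehat J_j$. Otherwise put $\widehat H_{ij}=0$.

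**Step 4: Weights.** In the saturating version, set $\widehat w_{kj}=\|\widehat H_{kj}\|_j^2$. In the general version, compute
$$\widehat\Omega_{ij}=\mathcal D_j\widehat H_{ij}\quad(i\ne j),\qquad\widehat\Omega_{ii}=P_N\Big[\psi_i'(X_i)-\psi_i(X_i)\sum_{j\ne i}\widehat H_{ij}(\bar X_j)\Big],$$
with $\widehat\Omega_{ii}=1$ if $i$ is not regular. Clip these numbers to the ranges
$$|\widehat\Omega_{ij}|\le\lambda/B^2\quad(i\ne j),\qquad B^{-2}\le\widehat\Omega_{ii}\le2B^2 .\tag{7}$$
Obtain $\widehat\Gamma$ and $\widehat W$ by inserting $\widehat\Omega$ and $\widehat H$ into (3), and set $\widehat w_{kj}=\|\widehat W_{kj}\|_j^2$.

**Step 5: Ordering.** Return an $\alpha(p)$-approximate minimizer $\widehat\pi$ of $\mathrm{back}_{\widehat w}$.

Steps 2 and 3 are a form of neighborhood selection (Besag, 1974; Meinshausen and Bühlmann, 2006). Acyclicity enters only in Step 5. Removing cycles through a feedback arc set has been used as a heuristic before (Gillot and Parviainen, 2022).

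For fixed $J$, Step 2 is a convex problem. Piecewise bilinear interpolation on a grid preserves its constraints, so polynomially many variables suffice for accuracy $\eta$. There are $O(p^{D+1})$ such problems. Hence the estimator runs in time polynomial in $p$, $N$ and $1/\epsilon$.

### 4.3 Main Theorem

**Theorem 1.** *Let $P$ be any distribution on $\mathbb R^p$, let $0<\epsilon<1/C$ and $0<\beta<1/2$, and let $N\ge C\epsilon^{-9}\log(p/\beta)$. Each of the following holds with probability at least $1-\beta$.*

*(a) The general version satisfies*
$$\Delta_P(\widehat\pi)\le C\alpha(p)\,\big(\epsilon^{-\gamma}\,\mathrm{OPT}+\epsilon p\big).$$

*(b) The saturating version satisfies*
$$\Delta_P(\widehat\pi)\le C\alpha(p)\,\big(\mathrm{OPT}^{\rm sat}+\epsilon p\big).$$

Taking $\epsilon=p^{-2}$ and $\gamma$ small in (a) gives a vanishing additive error and a factor that is an arbitrarily small power of $p$.

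For the proof, fix $Q$ in the relevant class with $K=\mathrm{KL}(P\|Q)<\infty$. Define its reduced form with the slopes of Step 1. Put $w_{kj}=\|W_{kj}\|_j^2$ in the general version and $w_{kj}=\|H_{kj}\|_j^2$ in the saturating version, for $k\ne j$.

The slopes only use values on $[B,\infty)$, so they annihilate saturating mechanisms. For $Q\in\mathcal Q^{\rm sat}$, the matrix $L$ is therefore diagonal, and
$$W_{kj}=f_{kj},\qquad H_{kj}=-f_{kj}/\sigma_k^2\qquad(k\ne j).\tag{8}$$

We write $\Lambda$ for a factor $e^{C\rho}$ that may change from line to line. It is a constant in the saturating version and at most $C\epsilon^{-\gamma/2}$ in the general version. Appendix B.1 defines an event $\mathcal E$ of probability at least $1-\beta$ that does not depend on $Q$.

*Proof of Theorem 1.* We combine Theorems 2 and 3 below on $\mathcal E$. Let $E^2=\sum_{k\ne j}(\sqrt{\widehat w_{kj}}-\sqrt{w_{kj}})^2$, and let $\pi^0$ be a causal order of $Q$. Proposition 1 and (8) give $\mathrm{back}_w(\pi^0)=0$, hence $\mathrm{back}_{\widehat w}(\pi^0)\le E^2$. By Theorem 2,
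$$\mathrm{back}_w(\widehat\pi)\le2\,\mathrm{back}_{\widehat w}(\widehat\pi)+2E^2\le4\alpha(p)E^2\le\alpha(p)\Lambda(K+\eta p).$$
Insert this into Theorem 3, use $\epsilon^{-\gamma}\eta\le\epsilon$, and take the infimum over $Q$. ∎

#### 4.3.1 Stability of the Weights

**Theorem 2.** *On $\mathcal E$,*
$$\sum_{k\ne j}\big(\sqrt{\widehat w_{kj}}-\sqrt{w_{kj}}\big)^2\le\Lambda(K+\eta p).$$

A defect in one equation may change the marginal laws of all its descendants. The proof in Appendix B therefore compares $P$ and $Q$ only through the conditional laws in Lemma 1.

#### 4.3.2 From the Weights to the Score

**Theorem 3.** *On $\mathcal E$, every ordering $\pi$ satisfies*
$$\Delta_P(\pi)\le C\epsilon^{-\gamma/2}\big[\mathrm{back}_w(\pi)+\Lambda(K+\eta p)\big]+C\epsilon p$$
*in the general version, and $\Delta_P(\pi)\le C[\mathrm{back}_w(\pi)+K+\eta p]$ in the saturating version.*

The proof is in Appendix C.

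### 4.4 Consequences and a Matching Lower Bound

**Corollary 1.** *Let $P\in\mathcal Q$ and $\xi\in(0,1)$. With sample size and time polynomial in $p$, $1/\xi$ and $\log(1/\beta)$, one can find $\widehat\pi$ such that $S(\widehat\pi)\le\min_\pi S(\pi)+\xi$ with probability at least $1-\beta$.*

*Proof.* Here $\mathrm{OPT}=0$. Take $\epsilon=\xi/(2C\alpha(p)p)$ in Theorem 1(a). ∎

In particular, $\widehat\pi$ is a causal order whenever the score separates the causal orders from all others by more than $\xi$.

**Corollary 2.** *Let $Q\in\mathcal Q^{\rm sat}$. Suppose that on each of its edges, $f_{kj}$ has variance at least $v_{\min}$ under the uniform law on $[-B,B]$. There is a constant $c_1>0$ such that, on $\mathcal E$, the graph $\{j\to k:\widehat w_{kj}\ge c_1v_{\min}\}$ of the saturating version differs from the DAG of $Q$ in at most*
$$C\big(\mathrm{KL}(P\|Q)+\epsilon^2p\big)/v_{\min}$$
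*arcs.*

*Proof.* The law $P_j'$ of Appendix B.1 has density at least $c$ on $[-B,B]$. By (5), (8), (9) and $\mathcal E$, each edge satisfies $w_{kj}\ge8c_1v_{\min}-C(\delta_j+\eta)$ for a suitable $c_1$. By Lemma 1, all but $C(K+\eta p)/v_{\min}$ edges have $w_{kj}\ge4c_1v_{\min}$. Non-edges have $w_{kj}=0$. Each remaining error contributes at least $c_1v_{\min}$ to the sum in Theorem 2. ∎

For example, replace $s$ of the regression functions of $Q$ by arbitrary non-additive functions of the parents, bounded by $B$. Then $K\le Cs$. With $\epsilon^2p\le1$, only $O((s+1)/v_{\min})$ arcs are wrong, however large and deep the graph is.

The factor $\alpha(p)$ in Theorem 1 is needed. In the next statement, algorithms read the observations to finite precision.

**Theorem 4.** *Suppose that for every $P$ and $\epsilon$, an algorithm runs in time polynomial in $p$ and $1/\epsilon$ and attains*
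$$\Delta_P(\widehat\pi)\le a(p)\,\mathrm{OPT}^{\rm sat}+\epsilon$$
*with probability at least $2/3$, where $a(p)\ge1$. Then FAS with $m$ arcs and polynomially bounded integer weights has a randomized polynomial-time $2a(2m)$-approximation.*

The proof is in Appendix D. Reducing FAS to structure learning goes back to Chickering (1996). Because Theorem 1 allows an additive error, Step 5 also needs only polynomially bounded integer weights. Thus the two problems have the same approximability, up to constant factors and polynomial changes of size.

## 5 Conclusion

We showed that the search over orderings can be replaced by local convex fits and one feedback arc set computation. The resulting loss is controlled by the distance of the data from a bounded-degree CAM. For saturating mechanisms, this determines the approximability of the problem relative to FAS.

We do not know whether the factor $\epsilon^{-\gamma}$ is necessary for general bounded mechanisms. The exponent of the running time depends on $d$, and the constants are very large because the slopes use observations from the tails. The results therefore describe what is possible in polynomial time, and we make no claim about practical performance. A natural next step is to replace the neighborhood search in Step 2 by component-wise boosting.

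## Appendix A Proof of Proposition 1

The vector $L_jx-T^j(x)$ is supported on the children of $j$. The entry $(L^{-1})_{kl}$ vanishes unless $k=l$ or $k$ is a descendant of $l$. This gives the support of $W^j$, and in particular $W_{jj}=0$. The $i$-th entry of $\Omega W^j(x)=L^\top(L_jx-T^j(x))$ is $\Gamma_{ij}(x)$, which proves (3).

For the second part, assume $K=\mathrm{KL}(P\|Q)<\infty$. By (4), $P$ has finite second moments. Let $W(x)=\sum_jW^j(x_j)$, so that $T(x)=L(x-W(x))$. Put
$$R_k(x)=\sum_{j:\,\pi(j)>\pi(k)}(W_{kj}(x_j)-c_{kj}),\qquad v=LR .$$
The $k$-th entry of $W-R$ is a constant plus an additive function of $x_{\varpi_\pi(k)}$.

Factorize $\Omega=\widetilde L^\top\widetilde L$, where $\widetilde L$ is lower triangular in the order $\pi$ and has positive diagonal. The equations $\widetilde L(X-W(X)+R(X))=Z$ define a law $Q^\pi\in\mathcal C(\pi)$. Since $\det\widetilde L=\det L$,
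$$\log(q/q^\pi)=\tfrac12|T+v|^2-\tfrac12|T|^2=\langle T,v\rangle+\tfrac12|v|^2 .$$

By the first part, $v_k$ depends only on proper ancestors of $k$ in the DAG of $Q$. Integrating out the noise variables in reverse causal order gives $\mathbb E_Q\exp(\langle T,v\rangle-|v|^2/2)=1$. Hence (4) yields $\mathbb E_P\langle T,v\rangle\le K+\mathbb E_P|v|^2/2$, and so $\mathrm{KL}(P\|Q^\pi)\le2K+\mathbb E_P|LR|^2$. ∎

## Appendix B Proof of Theorem 2

### B.1 Uniform Convergence and Comparison Measures

Let $\mathcal E$ be the event that $|(P_N-P)g|\le\eta$ for all of the following functions:

- the losses $\ell_u$ of Step 2, for all $i$ and all sets $J\not\ni i$ with $|J|\le D$;
- the functions $g(\bar x_i,\bar x_j)$ and $g(x_j)1_I(x_j)$, where $g$ is bounded by one and 1-Lipschitz;
- the functions $\chi_0'(x_j)$ and $\chi_1'(x_j)$.

These functions are bounded by $C\bar\rho^3$, and $\|\ell_u-\ell_{u'}\|_\infty\le2\|u-u'\|_\infty$. The usual covering bound for bivariate Lipschitz functions gives a supremum-norm $\eta/4$-net of log-cardinality at most $C(\log p+\bar\rho^6\eta^{-2})$. By Hoeffding's inequality, $\mathcal E$ has probability at least $1-\beta$ once
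$$N\ge C\bar\rho^6\eta^{-2}\big(\bar\rho^6\eta^{-2}+\log(p/\beta)\big).$$
The sample size in Theorem 1 meets this condition.

From now on, fix a sample in $\mathcal E$. All estimates and slopes are then fixed, and $\mathbb E_P$ refers to a new observation. Put
$$V_i=M_i\cup\widehat J_i,\qquad U_j=\Big(V_j\cup\bigcup_{i\in V_j}V_i\Big)\setminus\{j\}.$$
Define $\delta_i$ and $\kappa_i$ by Lemma 1 with these sets, and let
$$\zeta_i=\eta+\kappa_i+\delta_i+\sum_{l\in M_i}\delta_l .$$
Then $\sum_i\zeta_i\le C(K+\eta p)$.

Let $\nu_j$ be $\mathcal N(0,\sigma_j^2)$ conditioned on $I$. Let $P_j'$ be the law of $\sum_lf_{jl}(X_l)+\sigma_jZ$, where $X\sim P$ and $Z$ is an independent standard normal variable. This is a mixture of the normal laws in (6). Data processing and the form of the normal density give
$$\mathrm{KL}(P_j\|P_j')\le\delta_j,\qquad P_j'\le\Lambda\nu_j\ \text{ on }I .\tag{9}$$
Applying (4) to $x^2/(8B^2)$ and to $x^21_{|x|>\bar\rho}/(8B^2)$ gives
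$$\mathbb E_PX_j^2\le C(1+\delta_j),\qquad\mathbb E_P\big[X_j^21_{|X_j|>\bar\rho}\big]\le C(\delta_j+\eta).\tag{10}$$

The density $q_j(y\mid x)$ is proportional to a normal density with bounded mean, multiplied by one factor for each child. Up to a term free of $y$, the logarithm of the factor of child $k$ is bounded by $C(1+|x_k|)$ in absolute value. Therefore
$$q_j(\cdot\mid x)\ge\Lambda^{-1}\nu_j\qquad\text{if }x_l\in I\text{ for all }l\in M_j .\tag{11}$$

If $i$ is not regular, then (6), (9) and Pinsker's inequality give $\delta_i\ge c$. Call $i$ *good* if $i$ and all nodes of $M_i$ are regular. At most $CK$ nodes are not good.

Let $\mathcal G$ be the undirected graph that joins $i$ and $j$ if $j\in M_i$, or if both $j\in\widehat J_i$ and $i\in\widehat J_j$. Its degree is at most $2D$. Each of its edges satisfies $j\in V_i$ and $i\in V_j$.

### B.2 The Pair Interactions

Let $e_{ij}(y,x)$ be the residual of $\widehat h_{ij}-h_{ij}$ after projection in $L^2(\nu_i\otimes\nu_j)$ onto the functions $g(y)+g'(x)$. On $I^2$, it is bounded by $\Lambda$ and $\Lambda$-Lipschitz.

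**Lemma 2.** *If $i$ and $j$ are good and adjacent in $\mathcal G$, then*
$$\int e_{ij}^2\,d\nu_i\,d\nu_j\le\Lambda(\zeta_i+\zeta_j).$$

*Proof.* Let $u^\circ(y,x)=\frac12|T^i(y)|^2+\sum_{l\in M_i}h_{il}(y,x_l)$. By (2), the density $r=r_{u^\circ}$ is $q_i$ conditioned on $I$. Put $\widehat r=r_{\widehat u_i}$.

The map $T^l(x)/(1+|x|)$ is bounded by $b$ and is $2b$-Lipschitz. Since $i$ is good, $u^\circ(y,\bar x)$ is thus a candidate in Step 2. It differs from $u^\circ(y,x)$ by at most $C\rho\sum_{l\in M_i}|x_l|1_{|x_l|>\bar\rho}$. By (10) and $\mathcal E$,
$$\mathbb E_P(\ell_{\widehat u_i}-\ell_{u^\circ})\le\Lambda\zeta_i .\tag{12}$$

Let $s$ be the conditional density of $X_i$ under $P$, given $X_{V_i}$ and the event $X_i\in I$. The chain rule and convexity give $\mathbb E_P[1_I(X_i)\mathrm{KL}(s\|r)]\le\kappa_i$. Adding (12) gives $\mathbb E_P[1_I(X_i)\mathrm{KL}(s\|\widehat r)]\le\Lambda\zeta_i$. By the triangle inequality for the Hellinger distance,
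$$\mathbb E_P\big[1_I(X_i)\,\mathrm{Hel}^2(r,\widehat r)\big]\le\Lambda\zeta_i .$$
Redrawing $X_i$ from $q_i$ changes the law of $(X_i,X_{U_i})$ by divergence $\kappa_i$. So (5) allows us to replace $1_I(X_i)$ by $q_i(I\mid X)$, which yields
$$\mathbb E_P\int_I\big(\sqrt{\widehat r/r}-1\big)^2q_i(y\mid X)\,dy\le\Lambda\zeta_i .\tag{13}$$

Define
$$F(x)=1\{x_l\in I\text{ for all }l\in V_i\}\ \mathrm{Var}_{y\sim\nu_i}\big[(\widehat u_i-u^\circ)(y,x)\big].$$
Where the indicator equals one, (11) applies to $q_i$ and $|\log(\widehat r/r)|\le C\rho^3$. As a function of $y$, $\log(\widehat r/r)$ equals $u^\circ-\widehat u_i$ plus a constant. Since $|e^{z/2}-1|\ge|z|/(2+|z|)$, inequality (13) gives $\mathbb E_PF\le\Lambda\zeta_i$.

The function $F$ is bounded by $\Lambda$ and depends only on coordinates in $V_i\subseteq U_j\cup\{j\}$. Redrawing $X_j$ and applying (5) again gives
$$\mathbb E_P\int F(X_{-j},x_j)\,q_j(x_j\mid X)\,dx_j\le\Lambda(\zeta_i+\kappa_j).$$
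The set $(V_i\cup M_j)\setminus\{j\}$ consists of at most $3D$ regular nodes. With $P$-probability at least $1/2$, all their coordinates lie in $I$. On this event, (11) bounds the inner integral below by $\Lambda^{-1}\int F\,d\nu_j$.

With the other coordinates fixed, $\widehat u_i-u^\circ$ differs from $\widehat h_{ij}-h_{ij}$ by a function of $y$ alone. Hence $\int F\,d\nu_j\ge\int e_{ij}^2\,d\nu_i\,d\nu_j$ on that event, and the claim follows. ∎

**Lemma 3.** $\sum_{i\ne j}\|\widehat H_{ij}-H_{ij}\|_j^2\le\Lambda(K+\eta p)$.

*Proof.* Only edges of $\mathcal G$ contribute, each at most $\Lambda$. At most $CK$ edges have an endpoint that is not good.

For any other edge, $\widehat H_{ij}(x)-H_{ij}(x)$ equals $\mathcal D_ie(\cdot,x)$ plus a constant on $I$. Here $e=e_{ij}$ if $i\in\widehat J_j$, and $e(y,x)=e_{ji}(x,y)$ otherwise. The function $\psi_i$ is bounded by $C$ and supported in $I$. By the Cauchy-Schwarz inequality,
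$$\|\widehat H_{ij}-H_{ij}\|_j^2\le C\int_{I^2}e^2\,dP_{N,i}\,dP_{N,j}.$$
On $\mathcal E$, replacing the empirical marginals by $P_i$ and $P_j$ costs $\Lambda\eta$. By (5) and (9), the right-hand side is then at most
$$\Lambda\Big(\int e^2\,d\nu_i\,d\nu_j+\delta_i+\delta_j+\eta\Big).$$
Apply Lemma 2 and sum over the edges of $\mathcal G$. ∎

Lemma 3 proves Theorem 2 for the saturating version. In the rest of this appendix, $\rho=\bar\rho$.

### B.3 The Linear Part

**Lemma 4.** *The matrix $\Omega$ satisfies the bounds (7), and $\|\widehat\Omega-\Omega\|_F^2\le\Lambda(K+\eta p)$.*

*Proof.* The supports of $\chi_0$ and $\chi_1$ are at distance $\tau$, so $|\mathcal D_jg|\le2\|g\|_\infty/\tau$. The off-diagonal entries of $L$ are therefore at most $l=\lambda/(2dB^3)$ in absolute value. This gives $|\Omega_{ij}|\le Bl+dl^2$ for $i\ne j$ and $B^{-2}\le\Omega_{ii}\le B^2+dl^2$, which implies (7).

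Clipping can thus only reduce the errors. Entries that involve a non-regular node contribute at most $CK$. For regular $j$ we have $|\mathcal D_jg|\le C\|g\|_j$, so Lemma 3 bounds the remaining off-diagonal errors.

Let $i$ be regular and put $\xi_i(x)=\langle L_i,T(x)\rangle=\sum_jH_{ij}(x_j)$. Since $P_N[\psi_i(X_i)H_{ii}(X_i)]=\Omega_{ii}$, the diagonal error before clipping is
$$P_N\big[\psi_i'(X_i)-\psi_i(X_i)\xi_i(\bar X)\big]-\sum_{j\ne i}P_N\big[\psi_i(X_i)(\widehat H_{ij}-H_{ij})(\bar X_j)\big].\tag{14}$$

Only neighbors of $i$ in $\mathcal G$ contribute to the sum. Because $P_N\psi_i(X_i)=0$, we may subtract a constant from $\widehat H_{ij}-H_{ij}$. Splitting according to whether $X_j\in I$ and using (10), the square of each summand is at most
$$C\|\widehat H_{ij}-H_{ij}\|_j^2+\Lambda(\delta_j+\eta).$$

In the first term of (14), replacing $P_N$ by $P$ costs $\Lambda\eta$. By (10), replacing $\bar X$ by $X$ costs $C\sqrt{\zeta_i}$. What remains is
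$$\mathbb E_P\big[\psi_i'(X_i)-\psi_i(X_i)T_i(X)/\sigma_i\big]-\sum_{k:\,i\in\mathrm{pa}(k)}L_{ki}\,\mathbb E_P\big[\psi_i(X_i)T_k(X)\big].$$
Under $Q_{i\mid\mathrm{pa}(i)}$, the first integrand is centered by Gaussian integration by parts. Under $Q_{k\mid\mathrm{pa}(k)}$, the integrand for $k$ is centered because $X_i$ is held fixed. Each integrand is $C$-sub-Gaussian under its conditional law. Applying (4) conditionally bounds the display by $C\sqrt{\zeta_i}$ in absolute value. Now square, sum over $i$, and use Lemma 3. ∎

### B.4 Completion of the Proof

Let $\mathbf A$ be the adjacency matrix of $\mathcal G$, and put
$$\mathbf N=\sum_{s\ge0}(\lambda\mathbf A)^s,\qquad\mathbf F=\mathbf N\mathbf A .$$
Since $2D\lambda\le1/2$, we have $\|\mathbf N\|_{\rm op}\le2$ and $\|\mathbf F\|_{\rm op}\le4D$. By (7) and the Neumann series, the entries of $\Omega_{-j}^{-1}$ and $\widehat\Omega_{-j}^{-1}$ are bounded in absolute value by the corresponding entries of $B^2\mathbf N$. From (3) we obtain
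$$|W_{kj}(x)|\le C\mathbf F_{kj}(1+|x|),\qquad W_{kj}\text{ is }C\mathbf F_{kj}\text{-Lipschitz}.\tag{15}$$

On the coordinates different from $j$,
$$\widehat W^j-W^j=\widehat\Omega_{-j}^{-1}\big[(\widehat\Gamma_{\cdot j}-\Gamma_{\cdot j})-(\widehat\Omega_{-j}-\Omega_{-j})W^j\big].$$
Let $\mathbf G_{ij}=\|\widehat\Gamma_{ij}-\Gamma_{ij}\|_j$ for $i\ne j$, with zero diagonal. The matrix with entries $\|\widehat W_{kj}-W_{kj}\|_j$ is bounded entrywise by
$$B^2\mathbf N\big(\mathbf G+C\rho\,|\widehat\Omega-\Omega|\,\mathbf F\big),$$
where $|\cdot|$ is taken entrywise. Moreover, $\mathbf G_{ij}\le\rho|\widehat\Omega_{ij}-\Omega_{ij}|+\|\widehat H_{ij}-H_{ij}\|_j$. By Lemmas 3 and 4, the squared Frobenius norm of this bound is at most $\Lambda(K+\eta p)$. The triangle inequality for $\|\cdot\|_j$ finishes the proof. ∎

## Appendix C Proof of Theorem 3

We bound the sum in Proposition 1, noting that $\|L\|_{\rm op}\le C$.

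**Saturating version.** By (8), each inner sum has at most $d$ non-zero terms $f_{kj}-c_{kj}$. Choose $c_{kj}\in[-B,B]$ to attain $\|f_{kj}\|_j$, and put $g=(f_{kj}-c_{kj})^2$.

The law $P_j'$ gives mass at least $c$ to each of $[B,B+1]$ and $[-B-1,-B]$, and $g$ is constant on the corresponding half-lines. Thus $\mathbb E_{P_j'}g\le C\,\mathbb E_{P_j'}[g1_I]$. Applying (5) in both directions and then $\mathcal E$ gives
$$\mathbb E_Pg(X_j)\le C(w_{kj}+\delta_j+\eta).$$
Summing over the backward edges proves the claim.

**General version.** Let $t=\lceil\frac\gamma2\log_{2D}(1/\epsilon)\rceil$. Call a pair *near* if its distance in $\mathcal G$ is at most $t$, and *far* otherwise.

For far pairs take $c_{kj}=0$. On these pairs, $\mathbf F$ agrees with $\sum_{s>t}\lambda^{s-1}\mathbf A^s$. This nonnegative matrix has operator norm at most $4D(2D\lambda)^t\le4D\sqrt\epsilon$. By (15) and (10), the far pairs contribute at most
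$$C\epsilon\sum_j(1+\mathbb E_PX_j^2)\le C\epsilon(p+K).$$

For near pairs, choose $c_{kj}$ to attain $\|W_{kj}\|_j$, with $|c_{kj}|\le C\rho\mathbf F_{kj}$. Use (15), together with $\mathcal E$ on $I$ and (10) outside $I$, to get
$$\mathbb E_P(W_{kj}(X_j)-c_{kj})^2\le w_{kj}+\Lambda\mathbf F_{kj}^2(\delta_j+\eta).$$
Each $k$ has at most $(2D)^{t+1}\le C\epsilon^{-\gamma/2}$ near nodes, and $\sum_k\mathbf F_{kj}^2\le C$. By the Cauchy-Schwarz inequality, the near pairs contribute at most $C\epsilon^{-\gamma/2}[\mathrm{back}_w(\pi)+\Lambda(K+\eta p)]$. ∎

## Appendix D Proof of Theorem 4

**Reduction to degree three.** Take a FAS instance without loops, with $m$ arcs of positive integer weight and total weight $M$. We may assume that it contains a cycle.

Replace each vertex by a directed path with one node for each incident arc, placing the incoming arcs first. Give the path arcs weight $M$. The new graph has $p=2m$ nodes, degree at most three and $n\le3m$ arcs. Denote its weights by $w$.

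Its optimum $w^*$ is at least one and at most the original optimum. Conversely, any ordering $\pi$ yields an original feedback arc set of weight at most $\mathrm{back}_w(\pi)$. Indeed, take all arcs if some path arc points backwards, and take the backward arcs otherwise.

**The distribution.** Let $P_0=\mathcal N(0,I_p)$. Fix an even, piecewise linear, 1-Lipschitz function $\phi$, supported in $[-1,1]$, with $\mathbb E\phi(Z)=0$ and $v=\mathbb E\phi(Z)^2>0$ for standard normal $Z$. Let $t>0$ be such that $\theta=2nt\sqrt M$ is small.

For an arc $e=(j\to k)$, let $P_e$ be the CAM with unit noise variances and the single mechanism $f_{kj}=2nt\sqrt{w_{kj}}\,\phi$. Put
$$P=\tfrac12P_0+\tfrac1{2n}\sum_eP_e .$$
This law has a bounded density and can be sampled in polynomial time to any polynomial number of digits.

In what follows, norms refer to $P_0$. Taylor expansion of the normal likelihood ratios gives
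$$g=\frac{dP}{dP_0}=1+tu+r\ge\tfrac12,\qquad u=\sum_{j\to k}\sqrt{w_{kj}}\,x_k\phi(x_j),$$
with $\|tu\|_4=O(\theta)$ and $\|r\|_4=O(\theta^2)$. The summands of $u$ are orthogonal because $\phi$ is even and centered. Hence
$$\mathrm{KL}(P\|P_0)=\tfrac12vt^2\sum_{j\to k}w_{kj}+O(\theta^3).\tag{16}$$

**Upper bound on the score.** Fix $\pi$, and let $w^+$ be the total weight of its forward arcs. Let $Q_\pi\in\mathcal Q^{\rm sat}\cap\mathcal C(\pi)$ have unit noise variances and regression functions
$$f_k=t\sum_{j\in\varpi_\pi(k)}\sqrt{w_{kj}}\,\phi(x_j).$$
Its log-likelihood ratio against $P_0$ is $\sum_k(x_kf_k-f_k^2/2)$. By orthogonality, this has $P$-expectation $\frac12vt^2w^++O(\theta^3)$. With (16),
$$\mathrm{KL}(P\|Q_\pi)=\tfrac12vt^2\,\mathrm{back}_w(\pi)+O(\theta^3).\tag{17}$$

**Lower bound on the score.** Fix $k$ and put $J=\varpi_\pi(k)$. We have $\mathbb E_{P_0}[x_kg\mid x_J]=f_k+\mathbb E_{P_0}[x_kr\mid x_J]$, and the last term has $L^4$-norm $O(\theta^2)$. Since $g\ge1/2$,
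$$\mu_k:=\mathbb E_P\big(\mathbb E_P[X_k\mid X_J]\big)^2=\mathbb E_{P_0}\frac{\mathbb E_{P_0}[x_kg\mid x_J]^2}{\mathbb E_{P_0}[g\mid x_J]}=\|f_k\|_2^2+O(\theta^3).$$
Also $\mathbb E_PX_k^2=1+O(\theta^2)$. No regression on $X_J$ has mean squared error below $\mathbb E_PX_k^2-\mu_k$. Hence every $Q\in\mathcal C(\pi)$ satisfies
$$\mathbb E_P\log\frac{dQ}{dP_0}\le\frac12\sum_k\big[\mathbb E_PX_k^2-1-\log(\mathbb E_PX_k^2-\mu_k)\big]=\tfrac12vt^2w^++O(p\theta^3).$$
With (16),
$$\Delta_P(\pi)\ge\tfrac12vt^2\,\mathrm{back}_w(\pi)-O(p\theta^3).\tag{18}$$

**Conclusion.** Choose $t$ inverse-polynomially small, so that the error terms in (17) and (18) are at most $vt^2/8$. Run the assumed algorithm on $P$ with $\epsilon=vt^2/8$. When it succeeds,
$$\mathrm{back}_w(\widehat\pi)\le a(p)\big(w^*+\tfrac14\big)+\tfrac12\le2a(p)\,w^* .\qquad∎$$

## References

Abbeel, P., Koller, D. and Ng, A. (2006). Learning factor graphs in polynomial time and sample complexity. *JMLR* 7.

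Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36.

Bühlmann, P., Peters, J. and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*, Springer.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.

Dasgupta, S. (1999). Learning polytrees. *UAI*.

Even, G., Naor, J., Schieber, B. and Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20.

Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.

Gillot, P. and Parviainen, P. (2022). Learning large DAGs by combining continuous optimization and feedback arc set heuristics. *AAAI*.

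Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P. and Charikar, M. (2011). Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40.

Jakobsen, M., Shah, R., Bühlmann, P. and Peters, J. (2022). Structure learning for directed trees. *JMLR* 23.

Karger, D. and Srebro, N. (2001). Learning Markov networks: Maximum bounded tree-width graphs. *SODA*.

Kertel, M. and Klein, N. (2024). Boosting causal additive models. arXiv:2401.06523.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

OpenAI (2026). Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.

Rolland, P. et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.

Rothenhäusler, D., Ernest, J. and Bühlmann, P. (2018). Causal inference in partially linear structural equation models. *Ann. Statist.* 46.

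Seymour, P. (1995). Packing directed circuits fractionally. *Combinatorica* 15.

Zhang, X., Keret, N., Mazumder, R., Shojaie, A. and Taeb, A. (2025). Convex mixed-integer programming for causal additive models with optimization and statistical guarantees. arXiv:2511.21126.

Zhu, Z., Locatello, F. and Cevher, V. (2023). Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*.

Ziegler, V. (2008). Approximation algorithms for restricted Bayesian network structures. *Inform. Process. Lett.* 108.
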